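# How the kernel breaks ties in twin and multi-class support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency of a kernel classifier is usually derived from the Fisher consistency of its loss. This route is closed for the twin support vector machine with hinge weight λ > 1, and for the one-versus-all, Weston–Watkins and Crammer–Singer machines. On an open set of class probabilities, their optimal scores for different classes are tied. We study how the trained machines break these ties. The kernel is fixed, the regularization parameter has order $m^{-\gamma}$ for sample size $m$ and $0<\gamma<1/2$, and the class densities on $\mathbb R^d$ are continuous almost everywhere.

For Matérn kernels of smoothness $\nu\le d/2$, the limiting excess risk of all four machines is $O(\sqrt{(\nu/d)\log(d/\nu)})$, up to a logarithmic dependence on the sharpness of the tied minima. With an explicit continuous universal kernel of logarithmic smoothness, all four are Bayes consistent, provided the class probabilities almost surely avoid finitely many hyperplanes. Conversely, with any Matérn kernel, the twin, one-versus-all and Crammer–Singer machines are inconsistent whenever sharp ties have positive probability. With a Gaussian kernel and large λ, the twin machine can have limiting risk above 0.97 on a smooth problem whose Bayes risk is below 0.01.

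**Keywords** Twin support vector machine (TWSVM) · Multi-class classification · Fisher consistency · Bayes risk · Regularization

## 1 Introduction

A classifier is consistent for a distribution if its risk tends to the Bayes risk as the sample grows. For kernel methods this is normally proved in two stages. A universal kernel and suitable regularization make the surrogate risk converge to its minimum [18]. Fisher consistency of the loss, also called calibration, then transfers the convergence to the classification risk [20, 24].

Twin support vector machines [7, 17] fit one function per class by solving two small quadratic programs. Xu, Huang and Zhou [23] placed their variants in a common framework and stated universal consistency under an admissibility assumption on the losses. The usual twin losses do not satisfy this assumption. Moreover, if the hinge weight is λ > 1, the two optimal scores are equal wherever the odds of the classes lie between 1/λ and λ. Convergence of the surrogate risks says nothing about the prediction there.

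The same obstruction affects the one-versus-all (OvA), Weston–Watkins (WW) [22] and Crammer–Singer (CS) [4] machines. They are commonly called inconsistent because their optimal scores can tie when no class has a majority [10, 12, 20, 24]. A claim of universal consistency for the CS machine was withdrawn in an erratum [5]. Nevertheless, OvA performs well in practice [16], and the practical success of WW has also prompted analysis [21].

Failure of calibration shows that *some* minimizing sequence misclassifies. It does not identify the sequence that the algorithm produces. On an atom the fitted scores can tie exactly, so universal consistency is out of reach. For continuous inputs, the prediction is decided by vanishing differences between the scores. We know of no earlier analysis of these differences.

This paper gives one, for regularization of order $m^{-\gamma}$, $0<\gamma<1/2$, and almost everywhere continuous class densities.

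- **Rough kernels break ties nearly optimally.** For Matérn kernels with $\nu\le d/2$, Theorem 1 bounds the limiting excess risk of all four machines in terms of $\nu/d$ and the sharpness of the ties. For the Laplace kernel and sharpness bounded below, the bound is $O(\sqrt{\log d/d})$.
- **Fisher consistency can be dispensed with.** With one fixed kernel of logarithmic smoothness, all four machines attain the Bayes risk if degenerate class probabilities occur with probability zero (Theorem 2). The surrogate risk converges to its minimum at the same time.
- **Positive smoothness leaves a gap.** With every Matérn kernel, the twin, OvA and CS machines are inconsistent if sharp ties have positive probability (Theorem 3).
- **The Gaussian kernel can fail badly in every dimension.** Theorem 4 computes limiting prediction frequencies for a class of distributions. It contradicts the conclusion of [23, Example 4] for the Hilbert-norm penalty used in that framework.

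The positive results rest on the fact that a rough kernel acts like a smoother kernel plus a multiple of the identity. This idea comes from work on least-squares interpolation [2, 6, 14, 15], where the eigenvalue decay $l^{-1}\log^{-2}l$ and the role of the dimension also appear. The identity part replaces a loss by its Moreau envelope, and such smoothing is known to calibrate the CS loss [8].

The difficulty here is that the induced smoothing parameter is $o(m^{-1/2})$, far below the accuracy of the usual risk bounds. We therefore need a local analysis at that scale, with constants independent of the dimension. It uses cutoff energy estimates from elliptic regularity, offset symmetrization [11], and a multiscale version of the truncate-and-project iteration of [13].

Section 2 fixes notation and Sect. 3 describes the machines. Section 4 defines ties and sets out the argument. Section 5 states the results and Sect. 6 concludes. The proofs are in the Appendix.

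## 2 Preliminaries

We use kernels $k(x,x')=\int\hat k(\omega)e^{2\pi i\omega\cdot(x-x')}d\omega$ on $\mathbb R^d$. The reproducing kernel Hilbert space $H$ has norm $\|v\|_H^2=\int|\hat v|^2/\hat k$. Besides the Gaussian kernel of a fixed bandwidth, we consider

$$\hat k_\nu(\omega)=(1+|\omega|^2)^{-\nu-d/2}\quad(\nu>0),\qquad \hat k_0(\omega)=\frac{(1+|\omega|^2)^{-d/2}}{\log^2(2+|\omega|^2)}.\tag{1}$$

For ν > 0 these are the Matérn kernels, and ν = 1/2 gives the Laplace kernel. All of them are continuous and are universal on compact sets. Put

$$a=2\nu/d .$$

Let $\ell(u)=\max_{\zeta\in F}\zeta\cdot u$, where $F$ is compact, convex and contained in the ball of radius Λ. Its Moreau envelope is

$$\ell^\epsilon(u)=\max_{\zeta\in F}\left(\zeta\cdot u-\tfrac\epsilon2|\zeta|^2\right).$$

The maximizer is the gradient $\nabla\ell^\epsilon(u)$, which is $1/\epsilon$-Lipschitz. With $\zeta=\nabla\ell^1(u)$, we have

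$$\ell-\tfrac{\epsilon\Lambda^2}2\le\ell^\epsilon\le\ell,\qquad \ell^\epsilon(\epsilon u)=\epsilon\ell^1(u),\qquad \ell^1(u)=\ell(u-\zeta)+\tfrac12|\zeta|^2.\tag{2}$$

The letter $A$ denotes constants that depend only on the loss when $a\le1$, and also on $a$ otherwise. The letter $B$ denotes constants that may depend on any fixed object, including $d$. Limits are taken as $m\to\infty$.

## 3 A general framework for twin and multi-class machines

Let $Y$ be a set of $q$ labels, and let $S=((x_i,y_i))_{i\le m}$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times Y$. Scores take values in a subspace $U\subset\mathbb R^q$. For $f=w+b$, with the coordinates of $w$ in $H$ and $b$ constant, write $\|f\|^2=\|w\|_H^2+|b|^2$. The machine computes

$$f_S=\arg\min_f\ \frac1m\sum_{i=1}^mL(y_i,f(x_i))+c\|f\|^2,\qquad c=c_m\asymp m^{-\gamma},\quad 0<\gamma<\tfrac12.\tag{3}$$

This condition on $c$ is in force throughout. Comparison with $f=0$ gives $\|f_S\|\le Bc^{-1/2}$.

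Set $C=1/(2cm)$. By optimality there are $\zeta_i\in\partial L(y_i,f_S(x_i))$ such that

$$\langle f_S,\varphi\rangle=-C\sum_i\zeta_i\cdot\varphi(x_i)\quad\text{for all }\varphi.\tag{4}$$

**Example 1** (Twin machine [17, 23]) Let $Y=\{\pm1\}$, $U=\mathbb R^2$, λ > 0 and

$$L(y,u)=\lambda(1-u_y)_++\tfrac12u_{-y}^2 .$$

The predicted label maximizes $|u_y|$. Problem (3) splits into the two problems of [23], with Hilbert-norm penalties and equal parameters. In the notation used there, $f_2=u_{+1}$ and $f_1=-u_{-1}$.

**Example 2** (OvA machine) Let $U=\mathbb R^q$ and

$$L(y,u)=(1-u_y)_++\sum_{j\ne y}(1+u_j)_+ .$$

**Example 3** (WW and CS machines) The respective losses are

$$\sum_{j\ne y}(1+u_j-u_y)_+\qquad\text{and}\qquad\max_{j\ne y}(1+u_j-u_y)_+ .$$

The fitted scores automatically sum to zero, so we take $U=\{u:\sum_yu_y=0\}$.

In Examples 2 and 3 the predicted label maximizes $u_y$. Exact equalities between fitted scores may be resolved by any rule.

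## 4 Consistency in the presence of ties

### 4.1 Definitions

Let $\eta_y(x)=P(y\mid x)$. Write $R_P(f)$ for the misclassification probability and $R_P$ for the Bayes risk. For a probability vector η, put $L_\eta=\sum_y\eta_yL(y,\cdot)$.

**Definition 1** (*Regular distribution*) $P$ is regular if each measure $P(\cdot\times\{y\})$ has a Lebesgue density that is continuous almost everywhere.

**Definition 2** (*Tie set*) The loss is calibrated at η if the infimum of $L_\eta$, over all scores that allow a non-Bayes prediction, exceeds $\min L_\eta$. The tie set $T$ consists of the points $x$ for which the loss is not calibrated at $\eta(x)$.

**Definition 3** (*Sharpness*) Let $\kappa(\eta)$ be the largest $\kappa\in[0,1]$ such that some $u^*\in U$ satisfies

$$L_\eta(u)\ge L_\eta(u^*)+\kappa|u-u^*|\quad\text{for all }u\in U.$$

We call η degenerate if $\kappa(\eta)=0$ and the loss is not calibrated at η.

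**Lemma 1**

(a) *Let $r=\eta_{+1}/\eta_{-1}$. The twin loss is calibrated if $\lambda\le1$ or $r\notin[1/\lambda,\lambda]$. It has κ > 0 exactly when $1/\lambda<r<\lambda$, and then $u^*=(1,1)$.*

(b) *The OvA and CS losses are calibrated if $\max_y\eta_y>1/2$. Otherwise $L_\eta$ is minimized at $(-1,\dots,-1)$ and at $0$, respectively. In that case κ > 0 if $0<\eta_y<1/2$ for all $y$.*

(c) *For each of the four losses, the degenerate vectors lie in finitely many proper hyperplane sections of the simplex.*

### 4.2 Assertion

We assert that the kernels (1) break sharp ties almost correctly when $a$ is small. The argument has four steps.

Step 1: Convergence of the surrogate risk removes the excess risk outside $T$.

Step 2: Near a point with a sharp minimum $u^*$, the deviation $f_S-u^*$ nearly solves a problem that involves only the nearby samples.

Step 3: At most unseen inputs, this deviation is nearly stationary for the conditional mean of the Moreau envelopes.

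Step 4: Every nearly stationary point of that function gives a nearly optimal label.

## 5 Theoretical results

Let $f_c$ solve (3) with the empirical mean replaced by the expectation.

**Lemma 2** *For every kernel of Sect. 2, $\|f_S-f_c\|=O_P(1/(c\sqrt m))$. The surrogate risks of $f_c$ and $f_S$ converge to the minimum over measurable functions, the latter in probability. Hence the expected excess classification risk on the complement of $T$ tends to zero.*

This is Step 1, and it follows from the standard stability argument [19].

### 5.1 Tie-breaking with rough kernels

We first describe the local setting for a kernel $k_\nu$, $\nu\ge0$. Fix a point $x_0$ at which the class densities are continuous and have a positive sum. Suppose $\eta=\eta(x_0)$ has sharpness κ > 0 and minimizer $u^*$.

Let $\ell_y$ be the support function of $F_y=\partial L(y,u^*)$. These sets lie in a ball whose radius Λ depends only on the loss. Put

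$$\ell_\eta=\sum_y\eta_y\ell_y,\qquad \ell_\eta^\epsilon=\sum_y\eta_y\ell_y^\epsilon.$$

Sharpness gives $\ell_\eta(u)\ge\kappa|u|$.

Fix $\alpha\in(0,1]$ and let $\theta=\alpha\kappa/A_0$, where $A_0$ is large and depends only on the loss. Take any cube $Q$ centred at $x_0$ that is small enough for the following to hold: given $x\in Q$, the density of $(x,y)$ with respect to normalized Lebesgue measure is within $\theta/q$ of $\eta_y$.

Let $Q'$ be the concentric cube of volume $(1-\theta)|Q|$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $Q'$ and is supported in the interior of $Q$.

Regard $Q$ as a torus. The periodization of $k_\nu$ has a Hilbert norm $\|\cdot\|_Q$ and Fourier coefficients $\hat k_\nu(\omega)/|Q|$. List these as $\mu_1\ge\mu_2\ge\cdots$, keeping each pair $\pm\omega$ adjacent. For $N\ge0$, let $V_N$ be the real span of the longest symmetric initial segment with at most $N$ frequencies. Let $k^{>N}$ be the kernel formed by the remaining frequencies, and let $t(N)=k^{>N}(x,x)$.

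Finally, let $n$ be the number of sample points in $Q$, and define

$$\tau=t(n),\qquad \epsilon=C\tau,\qquad J(v)=\sum_{x_i\in Q}\ell_{y_i}(v(x_i))+\frac{\|v\|_Q^2}{2C}.$$

**Lemma 3** *There is a smooth cutoff χ, supported in the interior of $Q$ and equal to 1 near $\operatorname{supp}\psi$, such that $v=\chi\,(f_S-u^*)$ satisfies $\|v\|_\infty=o_P(1)$ and*

$$J(v)+\frac{\|v-v^\circ\|_Q^2}{2C}\le J(v^\circ)+o_P(n\epsilon).\tag{5}$$

*Here $v^\circ$ is any sample-dependent $U$-valued function with coordinates in $H$, supported in $\operatorname{supp}\psi$, for which $n\|v^\circ\|_1+\sum_i|v^\circ(x_i)|=O_P(n\epsilon)$.*

Lemma 3 is Step 2. Step 3 needs two estimates. The first shows that the high frequencies act like τ times the identity. The second shows that bounded corrections cancel most of the low-frequency noise.

**Lemma 4** *Let $x_1,\dots,x_n$ be i.i.d. on the torus $Q$, with density in $[1/2,2]$ relative to the uniform law. Define*

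$$W=\max_{|\beta_i|,|\beta_j'|\le1}\ \sum_{i\ne j}\beta_i\beta_j'\,k^{>n}(x_i,x_j).$$

*Let $K$ be the Gram matrix of $k^{>0}-k^{>n}$, and let ξ be an independent standard Gaussian vector. As $n\to\infty$,*

(a) $\ \mathbb EW\le(40a+o(1))\,n\tau$,

(b) $\displaystyle\ \mathbb E\min_{|\beta|_\infty\le\theta}(\xi-\beta)^TK(\xi-\beta)\le\Big(2\big[(2/\theta)^{4a}-1\big]+A\theta+o(1)\Big)n\tau .$

**Lemma 5** *The function $v$ of Lemma 3 satisfies $\|v\|_1=O_P(\epsilon)$ and $\|v\|_H^2=O_P(Cn\epsilon)$. The asymptotic constants do not depend on the sequence $c_m$. If $a\le1$, then*

$$\limsup\ \mathbb E\operatorname{avg}_Q|\nabla\ell^\epsilon_\eta(v)|^2\le A\big(\alpha+a+(2/\theta)^{4a}-1\big).$$

The next lemma is Step 4.

**Lemma 6** *If $|u|$ is sufficiently small and label $j$ is predicted at $u^*+u$, then for every ε > 0,*

$$\max_y\eta_y-\eta_j\le\sqrt2\,|\nabla\ell_\eta^\epsilon(u)|.$$

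Together the four steps give the main results.

**Theorem 1** *Consider the twin, OvA, WW or CS machine (3) with the Matérn kernel $k_\nu$, where $a=2\nu/d\le1$. For every regular $P$,*

$$\limsup_{m\to\infty}\mathbb ER_P(f_S)-R_P\le\int_T\min\left\{1,\ A\sqrt{a\log\frac{e}{a\,\kappa(\eta(x))}}\right\}dP_X(x).$$

*The constant $A$ depends only on the loss. The integrand is 1 where κ = 0.*

**Theorem 2** *Consider any of the four machines (3) with the kernel $k_0$. If $P$ is regular and $\eta(x)$ is almost surely nondegenerate, then $\mathbb ER_P(f_S)\to R_P$.*

For the twin machine and a given regular $P$, the nondegeneracy condition holds for all but countably many λ, by Lemma 1(a).

**Example 4** For the Laplace kernel, $a=1/d$. The limiting excess risk is then at most

$$\frac A{\sqrt d}\left(\sqrt{\log d}+\int_T\sqrt{\log(e/\kappa)}\,dP_X\right).$$

This applies even when no class has a majority anywhere, so that calibration theory gives no information about the OvA and CS machines.

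### 5.2 Inconsistency with positive smoothness

**Theorem 3** *Consider the twin, OvA or CS machine (3) with the kernel $k_\nu$, for any ν > 0. If $P$ is regular and $P_X\{x\in T:\kappa(\eta(x))>0\}>0$, then*

$$\liminf_{m\to\infty}\mathbb ER_P(f_S)>R_P .$$

Suppose $P$ is regular, $P_X(T)>0$, and $\eta(x)$ is almost surely nondegenerate. Within the family (1), these three machines are then consistent if and only if ν = 0.

### 5.3 Tie-breaking with the Gaussian kernel

**Theorem 4** *Use a fixed Gaussian kernel in (3), and let $P_X$ have a density on $[0,1]^d$. For every measurable set $E$, the following limits hold in probability.*

(a) *For the twin machine with λ > 1, suppose $\inf r>0$, $\sup r<\lambda$ and $P_X(r<1/\lambda)>0$. Then*

$$P_X\{x\in E:-1\text{ is predicted}\}\to\int_E\min\{1,1/(\lambda r)\}\,dP_X .$$

(b) *For the OvA machine, suppose $\inf\eta_y>0$ for all $y$ and $\sup\eta_y<1/2$ for $y\neq1$. Suppose also that $P_X(\eta_1>1/2)>0=P_X(\eta_1=1/2)$. Then*

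$$P_X\{x\in E:1\text{ is predicted}\}\to\int_E\min\{1,\eta_1/(1-\eta_1)\}\,dP_X .$$

**Example 5** Take $\lambda=10^4$ and uniform $P_X$. Let $r$ be smooth, with $0<r\le10^{-2}$ and $r=10^{-2}$ outside a small ball. Let it dip below $10^{-4}$ inside the ball, with $\{r=10^{-4}\}$ a null set.

The Bayes risk is below 0.01, and the twin machine attains it with the kernel $k_0$. With the Gaussian kernel, the limiting error frequency outside the ball is at least $0.99/1.01$. The limiting risk therefore exceeds 0.97 when the ball is small. This holds in every dimension.

## 6 Conclusion

For these four machines, the loss and the universality of the kernel do not determine the limiting risk. On regular distributions with sharp ties, rough kernels reach or approach the Bayes risk despite the failure of calibration. The Gaussian kernel can do much worse.

The results are asymptotic at fixed $d$ and do not give useful sample sizes in high dimension. We have not shown that the dependence on $\nu/d$ in Theorem 1 is optimal. It is also open whether Theorem 2 extends to degenerate class probabilities or to merely measurable densities.

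## Appendix: Proofs of lemmas and theorems

### A.1 Proof of Lemma 1

(a) For $0<r<\infty$, the unique minimizer is $u_{+1}=\min\{1,\lambda r\}$, $u_{-1}=\min\{1,\lambda/r\}$. The claims follow from this formula and the one-sided slopes at 1. If one class has probability one, near-minimizers give it a score of at least about 1, and give the other class a score near 0.

(b) For OvA, inspect the slopes of $\eta_y(1-u_y)_++(1-\eta_y)(1+u_y)_+$.

For CS, let $u_j$ be the largest coordinate and $u'$ the second largest. Dropping the positive parts gives

$$L_\eta(u)\ge1+(1-2\eta_j)(u_j-u')+\sum_{y\ne j}\eta_y(u'-u_y),\qquad L_\eta(0)=1.$$

This proves the claims when $\max_y\eta_y\le1/2$. If $\eta_y>1/2$, a wrong prediction costs at least 1. Raising only $u_y$ by one unit from equal scores costs $2(1-\eta_y)<1$.

(c) Only WW remains. If all $\eta_y>0$, then $L_\eta$ is polyhedral and coercive on $U$. Its minimum is therefore sharp unless $L_\eta$ is constant on an edge of the hyperplane arrangement $\{u_j-u_y=1\}$.

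Choose labels $y,y'$ at which the direction of that edge is largest and smallest. Along the edge, all terms of $L(y,\cdot)$ are nonincreasing and all terms of $L(y',\cdot)$ are nondecreasing. One of the two terms comparing $y$ with $y'$ is strictly active. So the slopes of the $L(j,\cdot)$ are not all zero, and constancy is a nontrivial homogeneous linear condition on η. There are finitely many edges. ∎

### A.2 Proof of Lemma 2

Population optimality gives a measurable $\zeta(x,y)\in\partial L(y,f_c(x))$ with $2c\langle f_c,\varphi\rangle=-\mathbb E\,\zeta\cdot\varphi(x)$ for all φ. Every subgradient satisfies $|\zeta|^2\le A(1+L)$, so $\mathbb E|\zeta|^2$ is bounded uniformly in $c$.

Take $\varphi=f_S-f_c$. By (4) and the monotonicity of subdifferentials,

$$2c\|\varphi\|^2\le(\mathbb E-\mathbb E_S)\,\zeta\cdot\varphi(x)\le O_P(m^{-1/2})\|\varphi\|.$$

The last step is the variance bound for a Hilbert-valued sample mean.

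The surrogate risk of $f_c$ converges to the minimum because $H$ is dense in $L^2(P_X)$. The same follows for $f_S$, since $\|f_S-f_c\|_\infty=o_P(1)$. Outside $T$, a non-Bayes prediction has a positive pointwise surrogate cost, which gives the last claim. ∎

### A.3 Four facts about the kernels $k_\nu$

Let $G$ be the Fourier multiplier with symbol $\hat k^{-1/2}$, so that $\|v\|_H=\|Gv\|_2$. Let $\|v\|_-$ be the corresponding norm for the symbol $\hat k^{-1/2}(1+|\omega|)^{-1}$. Each derivative of $\hat k^{-1/2}$ or $\hat k^{-1}$ gains a factor $(1+|\omega|)^{-1}$.

**(F1)** *For a fixed smooth cutoff χ, $\|G(\chi v)-\chi Gv\|_2\le B\|v\|_-$. The same holds on the torus.*

Indeed, the values of the symbol at ω and ω′ differ by at most

$$B\hat k(\omega')^{-1/2}(1+|\omega'|)^{-1}(1+|\omega-\omega'|)^B.$$

Since $\hat\chi$ decays rapidly, Young's inequality applies.

**(F2)** *For $R\ge1$, $\|v\|_-\le R^{-1}\|v\|_H+BR^{d+\nu+1}\|v\|_1$.*

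Split the frequencies at $|\omega|=R$ and use $|\hat v|\le\|v\|_1$.

**(F3)** *Let $v$ be supported in a fixed compact subset of the interior of $Q$. Then $|\|v\|_Q^2-\|v\|_H^2|\le B\|v\|_1^2$. If $F=w+b$ is constant on a fixed neighbourhood of that set, then $|\langle F,v\rangle|\le B\|F\|\,\|v\|_1$.*

Integration by parts shows that the convolution kernel of $G^2$ is smooth and rapidly decreasing away from the origin. By Poisson summation, $\|v\|_Q^2$ is the sum of the $H$-inner products of $v$ with all its lattice translates. This gives the first claim.

For the second, write $w$ as a constant times a fixed smooth cutoff, plus a function that vanishes near $\operatorname{supp}v$. Both parts are bounded by $B\|F\|$. Applying $G^2$ to either part gives a function bounded by $B\|F\|$ on $\operatorname{supp}v$.

**(F4)** *Partition a fixed cube into cells of side $h\le1$. In each cell, let $\operatorname{osc}_\delta$ be the supremum of $|v(x)-v(x')|$ over $|x-x'|_\infty\le\delta$. For $\delta\le h$ and $0<s\le1$,*

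$$h^d\sum_{\rm cells}\operatorname{osc}_\delta\le B\frac\delta s\Big(1+\frac hs\Big)^d\|v\|_1+B(h+s)^{d/2}s^\nu\|v\|_H .$$

Take a Schwartz function φ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on the unit ball. Let $v_1=v*s^{-d}\varphi(\cdot/s)$ and $v_2=v-v_1$. Summing the cellwise suprema of $|\nabla v_1|$ gives the first term.

For $v_2$, choose one point $z_j$ in each cell. By duality,

$$\sum_j|v_2(z_j)|^2\le\|v\|_H^2\sup_{|\beta|_2=1}\int_{|\omega|\ge1/s}\hat k(\omega)\Big|\sum_j\beta_je^{2\pi i\omega\cdot z_j}\Big|^2d\omega.$$

On a frequency cube of side $1/s$, the squared sum has integral at most $Bs^{-d}(1+s/h)^d$. To see this, majorize the indicator of the cube by a Gaussian and bound the resulting matrix by its row sums.

Summing over frequency cubes bounds the supremum by $B(1+s/h)^ds^{2\nu}$. Cauchy–Schwarz over the $O(h^{-d})$ cells gives the second term.

### A.4 Proof of Lemma 3

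Counting lattice points gives $\mu_l\sim Bl^{-1-a}$ for ν > 0, and $\mu_l\sim Bl^{-1}\log^{-2}l$ for ν = 0. Hence, as $N\to\infty$ with $s>0$ fixed,

$$\frac{t(sN)}{t(N)}\to s^{-a},\qquad \frac{N\mu_N}{t(N)}\to a,\qquad \frac{N\sum_{l>N}\mu_l^2}{t(N)^2}\to\frac{a^2}{1+2a}.\tag{6}$$

With probability tending to one, $n\asymp m$ and $\tau=m^{-a+o(1)}$.

Put $g=f_S-u^*$. Monotonicity of the subdifferential gives

$$\zeta_i\cdot g(x_i)\ge\ell_{y_i}(g(x_i)).\tag{7}$$

*A crude sampling bound.* Partition $Q$ into cells with $h^d\asymp(\log m)^2/m$, and let $n_h=mP_X(Q)h^d/|Q|$. By Chernoff's bound, with probability tending to one, the count of each label $y$ in every cell is within $2\theta n_h/q$ of $\eta_yn_h$. We work on this event.

For any function φ and any point $z$ of a cell, the sum of $\ell_{y_i}(\varphi(x_i))$ over that cell is at least

$$n_h(\kappa-2\Lambda\theta)|\varphi(z)|-2\Lambda n_h\operatorname{osc}_h.$$

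Average over $z$, sum over cells, and apply (F4) with $s$ a large fixed multiple of $h$. For all φ supported in $Q$, this gives

$$\sum_i\ell_{y_i}(\varphi(x_i))\ge\frac mB\|\varphi\|_1-m^{o(1)}\sqrt{m\tau}\,\|\varphi\|_H.\tag{8}$$

*Iteration.* Take smooth cutoffs $\chi_0,\dots,\chi_I$ with values in $[0,1]$, supported in the interior of $Q$. Each equals 1 near the support of the next, and the last equals 1 near $\operatorname{supp}\psi$. Put

$$v_j=\chi_jg,\qquad \mathcal E_j=\|v_j\|_H^2/C+m\|v_j\|_1 .$$

By (F1), $\|v_j\|_H\le Bc^{-1/2}$.

Since $v_j=\chi_jv_{j-1}$ and $\chi_j(1-\chi_j)\ge0$, (F1) also gives

$$\langle v_{j-1},v_j\rangle\ge\|v_j\|_H^2-B\|v_{j-1}\|_H\|v_{j-1}\|_- .$$

By (F2) and $1/C=2cm$, the last product divided by $C$ is at most

$$B\big(R^{-1}+R^{d+\nu+1}c^{1/2}\big)\mathcal E_{j-1}.$$

Choosing $R$ as a small power of $m$ makes this at most $Bm^{-\gamma'}\mathcal E_{j-1}$. Here $\gamma'>0$ does not depend on the cutoffs.

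The function $f_S-v_{j-1}$ is constant near $\operatorname{supp}v_j$, so (F3) applies to it. We obtain

$$\frac{\langle f_S,v_j\rangle}C\ge\frac{\|v_j\|_H^2}C-Bc^{1/2}\mathcal E_j-Bm^{-\gamma'}\mathcal E_{j-1}.\tag{9}$$

By (4) and (7), the left side is at most $-\sum_i\ell_{y_i}(v_j(x_i))$. Insert (8), and use $\sqrt{m\tau}\|v_j\|_H\le\sqrt{m\epsilon\,\mathcal E_j}$. This yields

$$\mathcal E_j\le Bm^{-\gamma'}\mathcal E_{j-1}+m^{1+o(1)}\epsilon .$$

Now $\mathcal E_0\le Bmc^{-1/2}$. So for a sufficiently large fixed $I$, both $\mathcal E_{I-1}$ and $\mathcal E_I$ are at most $m^{1+o(1)}\epsilon$.

Take $\chi=\chi_I$. The two error terms in (9) are then $o(m\epsilon)$ for $j=I$. Moreover,

$$\|v\|_\infty^2\le B\|v\|_H^2\le m^{1+o(1)}C^2\tau\to0,$$

because γ < 1/2.

*Comparison.* At sample points in $\operatorname{supp}\psi$, upper semicontinuity of the subdifferential now gives $\operatorname{dist}(\zeta_i,F_{y_i})=o(1)$ uniformly. Therefore

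$$\zeta_i\cdot v^\circ(x_i)\le\ell_{y_i}(v^\circ(x_i))+o(1)|v^\circ(x_i)|.$$

By (F3), $\langle f_S-v,v^\circ\rangle/C=o_P(n\epsilon)$. Test (4) with $v-v^\circ$ and use (7) and (9):

$$\sum_i\ell_{y_i}(v(x_i))+\frac{\|v\|_H^2-\langle v,v^\circ\rangle}C\le\sum_i\ell_{y_i}(v^\circ(x_i))+o_P(n\epsilon).$$

This is (5) with the $H$-norm in place of the torus norm. By (F3), changing the norm costs only $m^{o(1)}O_P(\epsilon^2/C)=o_P(n\epsilon)$. ∎

### A.5 Proof of Lemma 4

(a) Write $k=k^{>n}$. Splitting the indices at random gives $\mathbb EW\le4\mathbb EW'$, where $W'$ is the corresponding bilinear maximum for two independent samples $(x_i)$ and $(x_j')$ of size $n$.

For a class of real functions φ, symmetrization and contraction [9] give

$$\mathbb E\sup_\varphi\sum_i|\varphi(x_i)|\le n\sup_\varphi\mathbb E|\varphi|+2\,\mathbb E\sup_\varphi\sum_i\sigma_i\varphi(x_i),$$

where the $\sigma_i$ are random signs.

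Apply this first to $(x_i)$ and the functions $\sum_j\beta_j'k(\cdot,x_j')$. The resulting first term is

$$n\sup_{|\beta(\cdot)|\le1}\sum_j\big|\mathbb E_x\beta(x)k(x,x_j')\big|.$$

Apply the inequality again to this expression and $(x_j')$.

By Cauchy–Schwarz, each application contributes a Rademacher term of at most $2n(n\,\mathbb Ek(x,x')^2)^{1/2}$. Also $\mathbb Ek(x,x')^2\le4\sum\mu_l^2$, where the sum runs over the frequencies of $k$. The remaining term is at most $2n^2$ times the largest eigenvalue of $k$. By (6), $\mathbb EW'\le(10a+o(1))n\tau$.

(b) *Leverages.* Let Π be the orthogonal projection of $\mathbb R^n$ onto the sampled values of $V_N$. Then

$$\Pi_{ii}=\sup_{\varphi\in V_N}\frac{\varphi(x_i)^2}{\sum_l\varphi(x_l)^2}.$$

This quantity can only increase when other sample points are deleted.

If the other points are $l$ uniform points, its conditional mean given $x_i$ is at most $N/(l+1)$. Indeed, this holds for uniform $x_i$ by exchangeability, and hence for every $x_i$ by translation invariance.

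Now split the other $n-1$ points into $M$ groups of size $\lfloor(n-1)/M\rfloor$. Each point can be generated so that it is uniform with probability 1/2. Keeping only the uniform points of one group gives a conditional mean of at most $2MN/n$. The groups are independent, so

$$\mathbb E\,\Pi_{ii}^M\le(2MN/n)^M.\tag{10}$$

*The correction.* Put $M=\lceil4a\rceil+4$, $\theta_j=2^{-j-1}\theta$ and $N_j=\theta_j^4n$. Let $\Pi_j$ be the projection associated with $V_{N_j}$. Define

$$z_0=\xi,\qquad z_{j+1}=\operatorname{soft}_{\theta_j}(\Pi_jz_j),$$

where $\operatorname{soft}_s(u)=\operatorname{sign}(u)(|u|-s)_+$ acts coordinatewise. Stop at the first $j$ with $N_j<1$, for which $\Pi_j=0$. Telescoping gives

$$\xi=\beta+\sum_j\bar z_j,\qquad \bar z_j=z_j-\Pi_jz_j,\qquad |\beta|_\infty\le\sum_j\theta_j\le\theta .$$

Condition on the design. Each $z_j$ is an odd, 1-Lipschitz function of ξ. It therefore has mean zero, and by the Gaussian Poincaré inequality its covariance $\Sigma_j$ has operator norm at most 1.

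The coordinate $(\Pi_jz_j)_i$ is centred and $\sqrt{(\Pi_j)_{ii}}$-Lipschitz in ξ. Gaussian concentration bounds its $2M$-th moment by $A(\Pi_j)_{ii}^M$. Since $\operatorname{soft}_s(u)^2\le u^{2M}s^{2-2M}$, (10) gives

$$\mathbb E|z_{j+1}|^2\le An\theta_j^{2M+2}.\tag{11}$$

*Its energy.* Let $K_j$ be the Gram matrix of $k^{>N_j}-k^{>n}$. The vector $\bar z_j$ is orthogonal to the sampled values of $V_{N_j}$, so $\bar z_j^TK\bar z_j=\bar z_j^TK_j\bar z_j$.

For $j=0$, the mean of this expression is at most

$$\operatorname{tr}K_0=\big((2/\theta)^{4a}-1+o(1)\big)n\tau .$$

For $j\ge1$, its conditional mean is at most $\|K_j\|_F\|\Sigma_j\|_F\le\|K_j\|_F(\operatorname{tr}\Sigma_j)^{1/2}$. Separating diagonal and off-diagonal entries,

$$\mathbb E\|K_j\|_F^2\le n\,t(N_j)^2+4n^2\sum_{l>\dim V_{N_j}}\mu_l^2\le Bn\tau^2\theta_j^{-8a-8}.$$

The last bound is uniform in $j$. It uses $t(N)/t(n)\le B(n/N)^{a+1/2}$ for $1/16\le N\le n$, and the fact that the tail sum of squares is at most $Bt(N)^2/N$. For each fixed $j$, (6) allows $B$ to be replaced in the limit by $1+4a^2$.

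Together with (11) and Cauchy–Schwarz, this gives

$$\mathbb E\,\bar z_j^TK\bar z_j\le Bn\tau\theta_j^{M-4a-3}\le Bn\tau\theta_j,$$

with $A$ in place of $B$ in the limit for fixed $j$. Minkowski's inequality and dominated convergence in $j$ finish the proof. ∎

### A.6 Proof of Lemma 5

We condition on $n$, which is at least $mP_X(Q)/2$ with probability tending to one. Sums run over the sample points in $Q$.

Let $z$ minimize $\ell_\eta^1$, with value $\ell_*$, and put $D=\ell_\eta^\epsilon-\epsilon\ell_*\ge0$. By (2), sharpness and the Lipschitz continuity of the gradient,

$$-\frac{\Lambda^2}2\le\ell_*\le0,\quad |z|\le\frac{\Lambda^2}{2\kappa},\quad D(u)\ge\kappa|u|-\frac{\epsilon\Lambda^2}2,\quad |\nabla\ell_\eta^\epsilon|^2\le\frac{2D}\epsilon.\tag{12}$$

*An upper bound for $J(v)$.* Put $\zeta_y^*=\nabla\ell_y^1(z)$ and

$$g^\circ=-C\sum_i\zeta^*_{y_i}k^{>n}(x_i,\cdot),\qquad v^\circ=\psi\,(\epsilon z+g^\circ).$$

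By the definition of $W$,

$$\sum_i|g^\circ(x_i)+\epsilon\zeta^*_{y_i}|\le ACW,\qquad \frac{\|g^\circ\|_Q^2}C\le\epsilon\sum_i|\zeta^*_{y_i}|^2+ACW.$$

By (6), every function $u$ orthogonal to $V_n$ satisfies

$$\operatorname{avg}_Q|u|^2\le(a+o(1))\frac\tau n\|u\|_Q^2.\tag{13}$$

These bounds and Lemma 4(a) show that $v^\circ$ is admissible in Lemma 3. Since all frequencies of $g^\circ$ tend to infinity, (F1) gives

$$\|v^\circ\|_Q\le(1+o(1))\|g^\circ\|_Q+B\epsilon .$$

Now apply the last identity in (2) and the law of large numbers. Replacing ψ by 1 and the label law by η costs at most $An\epsilon\theta/\kappa$. Hence (5) gives

$$J(v)\le n\epsilon(\ell_*+A\alpha)+ACW+o_P(n\epsilon).\tag{14}$$

*A lower bound for $J(v)$.* Let φ be the coordinatewise Fourier projection of $v$ onto $V_n$, and let $\zeta_i'=\nabla\ell^\epsilon_{y_i}(\varphi(x_i))\in F_{y_i}$. Then $\ell_{y_i}(v(x_i))\ge\zeta_i'\cdot v(x_i)$. Completing the square gives

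$$\sum_i\zeta_i'\cdot(v-\varphi)(x_i)+\frac{\|v-\varphi\|_Q^2}{2C}\ge-\frac\epsilon2\sum_i|\zeta_i'|^2-ACW.$$

Consequently,

$$J(v)\ge\sum_i\ell^\epsilon_{y_i}(\varphi(x_i))+\frac{\|\varphi\|_Q^2}{2C}-ACW.\tag{15}$$

We next pass from the sample to the expectation $\mathbb E_Q$ under $P(\cdot\mid x\in Q)$. Put $A_1=\sqrt{\pi/2}\,(\Lambda+1)$ and $\theta'=A_1\sqrt q\,\theta\le1$. The function

$$Z_y(u)=\ell_y^\epsilon(u)-\ell_y^\epsilon(0)-\theta'|u|$$

is $(\Lambda+1)$-Lipschitz. Let $\Gamma\ge0$ be the supremum, over $U$-valued φ with coordinates in $V_n$, of

$$n\,\mathbb E_Q\big[Z_y(\varphi(x))-\theta'|\varphi(x)|\big]-\sum_i\big[Z_{y_i}(\varphi(x_i))+\theta'|\varphi(x_i)|\big]-\frac{\|\varphi\|_Q^2}{2C}.$$

Introduce an independent copy of the sample and exchange corresponding points at random. This gives

$$\mathbb E\Gamma\le2\,\mathbb E\sup_\varphi\Big[\sum_i\sigma_iZ_{y_i}(\varphi(x_i))-\theta'\sum_i|\varphi(x_i)|-\frac{\|\varphi\|_Q^2}{4C}\Big].$$

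By Jensen's inequality, the signs may be replaced by $\sqrt{\pi/2}$ times standard Gaussians.

The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two Gaussian processes with equal means, the one with larger mean-square increments has the larger expected supremum. It lets us replace the first sum by $A_1\sum_i\xi_i\cdot\varphi(x_i)$, with the $\xi_i$ standard Gaussian in $U$.

Apply Lemma 4(b) in each coordinate of an orthonormal basis of $U$. The θ′ term absorbs the bounded correction. Completing the square in the remainder gives

$$\mathbb E\Gamma\le A\big((2/\theta)^{4a}-1+\theta+o(1)\big)n\epsilon.\tag{16}$$

The centred sum of the terms $\ell_{y_i}^\epsilon(0)$ is $O_P(\epsilon\sqrt n)$. So (15) and the definition of Γ give

$$J(v)\ge n\,\mathbb E_Q\ell_y^\epsilon(\varphi(x))-2\theta'n\,\mathbb E_Q|\varphi|-\Gamma-ACW-o_P(n\epsilon).$$

By the choice of $Q$, the first two terms on the right are at least

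$$n\operatorname{avg}_Q\ell_\eta^\epsilon(\varphi)-A\theta n\big(\operatorname{avg}_Q|\varphi|+\epsilon\big).$$

Bound $|\varphi|$ by the third inequality in (12). Since $A_0$ is large, we get

$$J(v)\ge n\epsilon(\ell_*-A\alpha)+\frac n2\operatorname{avg}_QD(\varphi)-\Gamma-ACW-o_P(n\epsilon).\tag{17}$$

*Conclusion.* Put $\Xi=\alpha+(\Gamma+CW)/(n\epsilon)$. Compare (17) first with (14), and then with (5) for $v^\circ=0$. With probability tending to one,

$$\operatorname{avg}_QD(\varphi)\le A\epsilon\,\Xi,\qquad \|v\|_Q^2\le ACn\epsilon(1+\Xi).$$

Lemma 4(a) and (16) bound $\mathbb E\Xi$. The two norm estimates now follow from (12), (13) and (F3). On the same event,

$$\operatorname{avg}_Q|\nabla\ell_\eta^\epsilon(v)|^2\le\frac4\epsilon\operatorname{avg}_QD(\varphi)+\frac2{\epsilon^2}\operatorname{avg}_Q|v-\varphi|^2\le A\Xi+A(a+o(1))(1+\Xi).$$

The left side never exceeds $\Lambda^2$, so the exceptional event is negligible in expectation. ∎

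### A.7 Proof of Lemma 6

Let $y$ be a Bayes label, and assume $\eta_y>\eta_j$. Since $u$ is small, $u_j^*$ is a largest coordinate of $u^*$. For the twin loss, recall that $u^*=(1,1)$.

In all four cases $L(j,u^*)\le L(y,u^*)$. Exchanging coordinates $j$ and $y$ of $u^*$ changes $L_\eta$ by

$$(\eta_y-\eta_j)\big(L(j,u^*)-L(y,u^*)\big)\le0.$$

The minimizer is unique, so $u_j^*=u_y^*$. Since $j$ is predicted, $u_j\ge u_y$.

The function $\ell_\eta^\epsilon-(\eta_y-\eta_j)\ell_y^\epsilon$ is convex, differentiable and invariant under this exchange. Its derivative at $u$ in the direction $e_j-e_y$ is therefore nonnegative.

Because $u_j^*=u_y^*$, every $\zeta\in F_y$ satisfies $\zeta_j-\zeta_y\ge1$:

- for the twin and WW losses, $\zeta_j=1$ and $\zeta_y\le0$;
- for CS, $\zeta_y=-1$ and $\zeta_j\ge0$;
- for OvA, $\zeta_j$ and $-\zeta_y$ are nonnegative, and one of them equals 1.

Since $\nabla\ell_y^\epsilon(u)\in F_y$, we obtain $(e_j-e_y)\cdot\nabla\ell_\eta^\epsilon(u)\ge\eta_y-\eta_j$. ∎

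### A.8 Proofs of Theorems 1 and 2

Let $\Delta_m(x)\in[0,1]$ be the expected conditional excess risk at $x$. Pass to a subsequence along which $\int\Delta_m\,dP_X$ tends to its limit superior and $\Delta_m$ converges weakly in $L^2(P_X)$ to some Δ. By Lemma 2, Δ = 0 almost everywhere outside $T$.

Take $x_0$ as in Sect. 5.1, and suppose it is a Lebesgue point of Δ for $P_X$. Almost every point with κ > 0 qualifies.

On $Q'$ we have $f_S=u^*+v$, and $\eta(x)$ is within $A\theta$ of $\eta(x_0)$. Combine Lemmas 3, 5 and 6 with Cauchy–Schwarz, and then shrink $Q$. This gives

$$\Delta(x_0)\le A\big(\alpha+a+(2A_0/(\alpha\kappa))^{4a}-1\big)^{1/2}.$$

For Theorem 2, $a=0$, and we let α tend to zero.

For Theorem 1, take α = a. If $a\log(e/(a\kappa))\le1$, the right side is at most $A\sqrt{a\log(e/(a\kappa))}$. Otherwise, and where κ = 0, use Δ ≤ 1. Integrating over $T$ completes both proofs. ∎

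### A.9 Proof of Theorem 3

Choose $x_0\in T$ as in Sect. 5.1, and choose a label $y$ that is not Bayes at $x_0$. Then $u^*$ is the point given in Lemma 1. Also $\eta_y>0$, since otherwise the minimizer would not be unique. Take α = 1, and take $Q$ so small that throughout $Q$ the label $y$ has density bounded below and is non-Bayes by a fixed gap.

For the twin, OvA and CS losses, $\ell_y(u)$ is respectively

$$\lambda(-u_y)_++u_{-y}\ \ (\lambda>1),\qquad -u_y+\sum_{j\ne y}(u_j)_+,\qquad \max_{j\ne y}u_j-u_y .$$

In each case $\operatorname{dist}(0,F_y)\ge1$. For small $u$, the inequality $\ell_y(u)<0$ forces the prediction $y$ at $u^*+u$.

Let $g=f_S-u^*$. Let Ω be the event that $|g|$ is at most a small fixed constant on $Q'$. Choose the constant so that the last implication holds and every subgradient of $L(y,\cdot)$ at $f_S(x)$, $x\in Q'$, is within 1/2 of $F_y$. By Lemma 3, $\Pr(\Omega)\to1$.

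Put $\epsilon_0=Cm^{-a}$, which is comparable to ε with probability tending to one. Partition $Q'$ into cells with $h^d\sim1/m$.

*Quiet cells.* Remove a specified set of $M$ sample points. Let $f^0=u^*+g^0$ be the solution for the remaining points, with the same $C$.

With probability tending to one, a fixed fraction of the cells contain no remaining point. By Lemma 5 and (F4) with $\delta=s=h$, the sum over cells of $\sup|g^0|$ is $O_P(m\epsilon_0)$.

Hence there is a constant $B_1$, independent of $M$, with the following property for large $m$. With probability at least 1/3, at least $m/B_1$ cells are empty and satisfy $\sup|g^0|\le B_1\epsilon_0$. Call these cells quiet.

*Inserting a cluster.* Suppose the $M$ removed points all have label $y$ and lie in the concentric half-size cube of one quiet cell. Suppose also that Ω occurs.

Subtract the two versions of (4) and test with $f_S-f^0$. Monotonicity at the remaining points, together with (7) at the cluster, gives

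$$\frac{\|f_S-f^0\|^2}C\le-\sum_{\rm cluster}\ell_y(g(x_i))+(\Lambda+1)MB_1\epsilon_0 .$$

Next test with a smooth bump that is supported in the cell and equals 1 on the half-size cube. Its squared $H$-norm is at most $Bh^{-2\nu}$. The subgradients of the cluster sum to a vector of length at least $M/2$, because $F_y$ is convex. So

$$\|f_S-f^0\|^2/C\ge M^2\epsilon_0/B,$$

with $B$ independent of $M$.

Fix $M$ large. The two inequalities force $\ell_y(g(x_i))\le-\epsilon_0$ at some point of the cluster. Call a cell bad if it contains a point at which $\ell_y(g)\le-\epsilon_0$.

For each specified set of $M$ indices, the cluster configuration has probability at least $m^{1-M}/B$. Different index sets for which it occurs use different cells. Summing over the $\binom mM$ index sets and subtracting $Bm\Pr(\Omega^c)$, we find $p_0>0$ such that, for large $m$,

$$\mathbb E\big[\mathbf 1_\Omega\,\#\{\text{bad cells}\}\big]\ge p_0m .$$

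*From sample points to risk.* Apply (F4) with $s=h/R$ and $\delta=h/R^{d+2}$. By Lemma 5, the average of $\operatorname{osc}_\delta g$ over the cells is at most $(R^{-1}+R^{-\nu})O_P(\epsilon_0)$, uniformly in $R\ge1$.

Since ν > 0, we can fix $R$ so that the expected number of cells with $\operatorname{osc}_\delta g>\epsilon_0/(2\Lambda)$ is eventually at most $p_0m/2$.

On Ω, every other bad cell contains a set of volume at least $(\delta/2)^d\ge1/(Bm)$ on which $\ell_y(g)<0$. The non-Bayes label $y$ is predicted on these sets. Their expected total volume is bounded below, and so is the expected excess risk. ∎

### A.10 Proof of Theorem 4

(a) The problem separates over the two scores. For the label −1, the conditional loss has a uniformly sharp minimum at 1. Comparison with the constant function 1 gives

$$\int|f_{c,-1}-1|\,dP_X\le Bc .$$

By Lemma 2 and strong convexity, $f_{c,+1}\to\min\{1,\lambda r\}$ in $L^2(P_X)$. Hence $F=f_{c,+1}-1$ has its supremum norm on $[0,1]^d$ bounded below.

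We claim that for every $\beta\in(0,1)$, the set $E_c=\{x\in[0,1]^d:|F(x)|\le c^\beta\}$ has volume tending to zero.

Functions in the Gaussian space extend to entire functions, and $|F(z)|\le Bc^{-1/2}e^{B|z|^2}$. Fix $s>0$. Cauchy's estimate on a sufficiently large fixed ball shows that, for small $c$, the Taylor polynomial $p$ of degree $N=\lceil s\log(1/c)\rceil$ is within $c$ of $F$ on the cube.

The Brudnyi–Ganzburg inequality [3] states that

$$\sup_{[0,1]^d}|p|\le(4d/|E'|)^N\sup_{E'}|p|$$

for polynomials of degree at most $N$ and sets $E'\subset[0,1]^d$ of positive volume. If $|E_c|\ge\rho>0$ along a sequence, it follows that

$$1/B\le2(4d/\rho)^Nc^\beta .$$

This is impossible as $c\to0$ if $s\log(4d/\rho)<\beta$. The claim is proved.

Choose β so that $1/(c\sqrt m)=o(c^\beta)$. By Lemma 2, outside a set of $P_X$-measure $o_P(1)$, the label −1 is predicted exactly when $F<0$.

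The zero set of the nonzero analytic function $F$ is null. Population optimality therefore reads

$$2c\langle f_{c,+1},\varphi\rangle=\int\varphi\,\big(\lambda\eta_{+1}\mathbf 1_{\{F<0\}}-\eta_{-1}f_{c,+1}\big)\,dP_X .$$

For each fixed $\varphi\in H$, the left side is $O(c^{1/2})$. The bracket is bounded in $L^2(P_X)$ and $H$ is dense there, so the bracket tends weakly to zero. Hence $\mathbf 1_{\{F<0\}}$ tends weakly to $\min\{1,1/(\lambda r)\}$.

(b) Now $\int|f_{c,y}+1|\,dP_X\le Bc$ for $y\ne1$, and $f_{c,1}\to\operatorname{sign}(2\eta_1-1)$ in measure. Apply the same argument to $F=f_{c,1}+1$. Outside a set of vanishing measure, label 1 is predicted exactly when $F>0$.

On $\{\eta_1>1/2\}$, $F\to2$ in measure. On $\{\eta_1<1/2\}$, population optimality shows that $\eta_1-(1-\eta_1)\mathbf 1_{\{F>0\}}$ tends weakly to zero. This is the stated limit. ∎
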